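# Consensus ALADIN: A Short Proof of Global Convergence and Its Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the global convergence theorem of Du and Wang for Consensus ALADIN (C-ALADIN for short). The theorem says that, for strictly convex objectives, each iteration lowers a Lyapunov function by at least a class $\mathcal K$ function of the local error. We observe that the values of the Lyapunov function before and after an iteration have the forms $\|a+b\|^2$ and $\|a-b\|^2$. One subtraction and one subgradient inequality then replace the term-by-term expansion of the existing proofs. The argument needs no smoothness, allows any constant positive definite Hessian approximations, and constructs the class $\mathcal K$ function. The same observation gives the limits of all iterates, the linear rates, and local convergence for non-convex problems. Two examples show that some companion statements of the original paper need additional hypotheses.

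**Index Terms**—Distributed Consensus Optimization, ALADIN, Convergence Analysis, Peaceman–Rachford Splitting

## 1 Introduction

Many problems in control, power systems and machine learning ask a group of agents to agree on one decision while each keeps its own objective. C-ALADIN, introduced by Du and Wang [1], adapts the ALADIN method [5] to this task. In this paper, we simplify its convergence theory.

### 1.1 The Road to a Short Proof

The distributed consensus problem is

$$
\min_{x_i,z\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad x_i=z\ \ |\,\lambda_i . \tag{1}
$$

Here, $x_i$ belongs to agent $i$, $z$ is the global variable, and $\lambda_i$ is the multiplier of the $i$-th constraint.

The main theorem of [1] is its Theorem 2, a Lyapunov descent inequality for strictly convex $f_i$. It was extended to constant Hessian approximations in [2, Theorem 1] and restated in [3, Theorem 2]. The proof in these papers has three stages. It compares minimizers of two auxiliary functions, expresses each local variable through two consecutive primal-dual iterates, and expands the resulting product. In [1], this expansion has six parts, and a second one with nine parts gives the linear rate.

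We keep the local variables and instead write the Lyapunov function in terms of them. Two of the update rules, with their terms rearranged, already do this, so the expansion disappears. The underlying fact, $\|a+b\|^2-\|a-b\|^2=4\langle a,b\rangle$, is also the basis of the analysis of Peaceman–Rachford splitting by Lions and Mercier [7]. Section 5 compares our proof with both approaches.

### 1.2 Further Results via the Same Identity

The descent inequality is followed in [1] by statements on limits, rates and non-convex problems. These can be treated by the same computation. The contributions of this paper are the following.

a) We give a short, complete proof of [1, Theorem 2], in the stronger form of [2], [3]. It consists of Lemma 1 and the proof of Theorem 1, and uses nothing that comes after them.

b) We determine the limits of all iterates without smoothness. The multipliers always converge, while the global variable can approach a cycle of period two.

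c) We recover the linear rates of [1] and prove precise versions of its local non-convex result.

d) We give counterexamples to the unrestricted forms of [1, Theorems 3, 5, 6 and 8].

### 1.3 Organization

Section 2 fixes the setting, and Section 3 contains the convergence analysis. Section 4 presents the examples. Section 5 discusses earlier work, and Section 6 concludes. Proofs of the supplementary theorems are in the appendices.

## 2 Preliminaries

This section recalls the convex analysis we need and states the algorithm.

### 2.1 Subgradients and Optimal Pairs

Until Subsection 3.3, each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. We use two textbook facts [15]. First, if $q$ is a strictly convex quadratic, then $f_i+q$ has a unique minimizer $x$, characterized by $-\nabla q(x)\in\partial f_i(x)$. Second, $\partial f_i$ has convex values and is monotone: $(x-\bar x)^\top(g-\bar g)\ge0$ whenever $g\in\partial f_i(x)$ and $\bar g\in\partial f_i(\bar x)$.

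A *state* is a pair $s=(z,\lambda)$ with $\sum_i\lambda_i=0$. An *optimal pair* is a state $s^*=(z^*,\lambda^*)$ such that $-\lambda_i^*\in\partial f_i(z^*)$ for all $i$. These are the KKT conditions of (1).

A function $\alpha:[0,\infty)\to[0,\infty)$ is of *class $\mathcal K$* if it is continuous and strictly increasing, and $\alpha(0)=0$.

### 2.2 C-ALADIN in a Nutshell

Fix symmetric matrices $B_i\succ0$, and write $\|v\|_B^2=v^\top Bv$. One iteration maps $s$ to $s^+=(z^+,\lambda^+)$ by

$$
\left\{
\begin{aligned}
x_i^+&=\arg\min_x\ f_i(x)+\lambda_i^\top x+\tfrac12\|x-z\|_{B_i}^2,\\
g_i&=B_i(z-x_i^+)-\lambda_i,\\
z^+&=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_ix_i^+-g_i),\\
\lambda_i^+&=B_i(x_i^+-z^+)-g_i .
\end{aligned}\right. \tag{2}
$$

The choice $B_i=\rho I$ gives *Reduced Consensus ALADIN*. The first two lines imply $g_i\in\partial f_i(x_i^+)$, and the last two imply $\sum_i\lambda_i^+=0$. Along a run $s^0,s^1,\dots$, we write $x_i^k$ and $g_i^k$ for the quantities computed from $s^k$.

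Define a norm on states, and the Lyapunov function of [1], [2], by

$$
|s|^2=\sum_i\Big(\|z\|_{B_i}^2+\|\lambda_i\|_{B_i^{-1}}^2\Big),\qquad \mathscr L(s)=|s-s^*|^2 . \tag{3}
$$

For $B_i=\rho I$, this reads $\mathscr L=\rho N\|z-z^*\|^2+\rho^{-1}\sum_i\|\lambda_i-\lambda_i^*\|^2$.

**Remark 1.** This setting adds no assumption to [1]. The multiplier $\lambda^*$ is needed there to define $\mathscr L$. It exists, for example, if (1) has a solution and all $f_i$ are finite [15, Theorem 23.8]. The condition $\sum_i\lambda_i=0$ is [1, Eq. (28)], and it holds after one iteration from any initial guess.

## 3 Convergence Analysis

The analysis has three parts:

- global convergence for strictly convex problems (Subsection 3.1);
- global linear rates (Subsection 3.2);
- local convergence for non-convex problems (Subsection 3.3).

All three rest on the following equations:

$$
B_iz-\lambda_i=B_ix_i^++g_i, \tag{4}
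$$

$$
B_iz^++\lambda_i^+=B_ix_i^+-g_i, \tag{5}
$$

$$
|s|^2=\sum_i\|B_iz\pm\lambda_i\|_{B_i^{-1}}^2 . \tag{6}
$$

Equations (4) and (5) are the second and fourth lines of (2). Equation (6) holds for every state and either sign, because the cross terms add up to $\pm2z^\top\sum_i\lambda_i=0$.

**Lemma 1.** *Apply (2) to two states $s$ and $\bar s$. Put $u_i=x_i^+-\bar x_i^+$ and $h_i=g_i-\bar g_i$. Then*

$$
|s-\bar s|^2-|s^+-\bar s^+|^2=4\sum_iu_i^\top h_i .
$$

*Proof.* Use (6) with the minus sign for $s-\bar s$, and with the plus sign for $s^+-\bar s^+$. By (4) and (5), the left-hand side is

$$
\sum_i\Big(\|B_iu_i+h_i\|_{B_i^{-1}}^2-\|B_iu_i-h_i\|_{B_i^{-1}}^2\Big)=4\sum_iu_i^\top h_i .\qquad\blacksquare
$$

From an optimal pair, (2) returns $x_i^+=z^*$, $g_i=-\lambda_i^*$ and $s^+=s^*$. Taking $\bar s=s^*$ therefore gives

$$
\mathscr L(s)-\mathscr L(s^+)=4\sum_i(x_i^+-z^*)^\top(g_i+\lambda_i^*). \tag{7}
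$$

### 3.1 Global Convergence in the Convex Case

We can now prove the main theorem.

**Theorem 1** (Du and Wang [1], [2]). *Let the $f_i$ be closed, proper and strictly convex, and let $s^*$ be an optimal pair. There is a class $\mathcal K$ function $\alpha$, depending only on the $f_i$ and $s^*$, such that for every state $s$ and every agent $j$,*

$$
\mathscr L(s)-\mathscr L(s^+)\ \ge\ \alpha\Big(\sum_i\|x_i^+-z^*\|\Big)\ \ge\ \alpha\big(\|x_j^+-z^*\|\big)\ \ge\ 0. \tag{8}
$$

*Consequently, $x_j^k\to z^*$ from every initial state.*

*Proof.* Let $u_i=x_i^+-z^*$. Since $g_i\in\partial f_i(x_i^+)$, we have $u_i^\top g_i\ge f_i(x_i^+)-f_i(z^*)$. Hence (7) is at least $4D(u)$, where

$$
D(v)=\sum_i\Big(f_i(z^*+v_i)-f_i(z^*)+v_i^\top\lambda_i^*\Big).
$$

The function $D$ is closed and strictly convex. By optimality of $s^*$, it attains its minimum $0$ at $v=0$, so it is positive elsewhere. Define

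$$
c(t)=\min\Big\{1,\ \min_{\sum_i\|v_i\|=1}\frac{D(tv)}{t}\Big\}\quad(t>0),\qquad \alpha(r)=4\int_0^rc(t)\,dt .
$$

The function $c$ is positive by compactness and nondecreasing by convexity. Thus $\alpha$ is of class $\mathcal K$. For $r=\sum_i\|u_i\|>0$, we get $\alpha(r)\le4r\,c(r)\le4D(u)$, and for $r=0$ both $\alpha(r)$ and $D(u)$ vanish. This proves (8).

Summing (8) along a run gives $\sum_k\alpha(\|x_j^k-z^*\|)\le\mathscr L(s^0)$, so $x_j^k\to z^*$. $\blacksquare$

With $B_i=\rho I$, inequality (8) is [1, Theorem 2], and the last assertion is [1, Theorem 4]. The original proof of the latter uses second derivatives and a starting point near $z^*$. Neither is needed here.

We next describe the limits of the remaining variables.

**Theorem 2.** *Under the assumptions of Theorem 1, for each run there are an optimal pair $(z^*,\mu)$ and a vector $e\in\mathbb R^n$ such that*

$$
\lambda^k\to\mu,\qquad z^k-(-1)^ke\to z^*,\qquad g_i^k-(-1)^kB_ie\to-\mu_i,
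$$

*and*

$$
-\mu_i\pm B_ie\in\partial f_i(z^*)\quad\text{for all } i \text{ and both signs}. \tag{9}
$$

*Conversely, if a state $(z^*+e,\mu)$ satisfies (9), then the run starting there alternates between it and $(z^*-e,\mu)$.*

*Proof.* See Appendix B. $\blacksquare$

Thus $z^k\to z^*$ from every initial state exactly when (9) and $\sum_i\mu_i=0$ force $e=0$. Two cases are immediate.

**Corollary 1.** *In Theorem 2, we have $z^k\to z^*$, $\lambda^k\to\mu$ and $g_i^k\to-\mu_i$ under either of the following conditions:*

*a) at least one $f_i$ is differentiable at $z^*$;*

*b) $N\ge2$, $B_i=\rho I$, and the optimal multiplier $\lambda^*$ is unique (so that $\mu=\lambda^*$).*

*Proof.* In case a), one set $\partial f_i(z^*)$ is a single point, so (9) gives $e=0$. In case b), (9) shows that $(\mu_1+\rho e,\ \mu_2-\rho e,\ \mu_3,\dots,\mu_N)$ is also an optimal multiplier, so again $e=0$. $\blacksquare$

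**Remark 2.** Theorems 3 and 5 of [1] assert that $(z^k,\lambda^k,g^k)\to(z^*,\lambda^*,-\lambda^*)$. Every optimal pair is a fixed point, so convergence to a given $\lambda^*$ from all initial states requires $\lambda^*$ to be unique. For $N\ge2$, Corollary 1 b) therefore proves this assertion in every case in which it holds.

### 3.2 Global Linear Convergence Rate

Theorem 7 and Corollary 1 of [1] can be read off from (7). Write $F(x)=\sum_if_i(x_i)$.

**Corollary 2.** *Let $s^*$ be an optimal pair and $\delta>0$. Suppose that one of the following holds:*

*a) $F$ is $m_f$-strongly convex, and $\delta\mathscr L(s^+)\le4m_f\sum_i\|x_i^+-z^*\|^2$;*

*b) $F$ is convex with an $\omega_f$-Lipschitz gradient, and $\delta\mathscr L(s^+)\le4\omega_f^{-1}\sum_i\|g_i+\lambda_i^*\|^2$.*

*Then $|s^+-s^*|\le(1+\delta)^{-1/2}|s-s^*|$.*

*Proof.* For $g\in\partial F(x)$ and $\bar g\in\partial F(\bar x)$, the product $(x-\bar x)^\top(g-\bar g)$ is at least $m_f\|x-\bar x\|^2$ in case a). In case b), it is at least $\omega_f^{-1}\|g-\bar g\|^2$, by the Baillon–Haddad theorem [16]. In both cases, (7) gives $\mathscr L(s)-\mathscr L(s^+)\ge\delta\mathscr L(s^+)$. $\blacksquare$

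### 3.3 Local Convergence in the Non-convex Case

Theorem 8 of [1] is stated informally. Its proof distinguishes small Hessian errors $\gamma$ from large ones, and treats the latter by taking $\rho$ large. We give a precise statement for each situation.

Let the $f_i$ be twice continuously differentiable on a neighborhood of the closed ball $U$ with center $z^*$ and radius $r$. Suppose that $\sum_i\nabla f_i(z^*)=0$, and put $\lambda_i^*=-\nabla f_i(z^*)$ and $H_i=\nabla^2f_i(z^*)$. Take $\rho>0$ so large that $\nabla^2f_i+\rho I\succeq\sigma I$ on $U$ for all $i$ and some $\sigma>0$.

As in [1, Algorithm 3], the first two lines of (2) now use $\rho I$, while the last two use matrices $B_i$ that may change between iterations. The agents minimize over $U$. The norm $|\cdot|$ is the one that (3) assigns to $\rho I$.

**Theorem 3.**

*a) Let $\kappa^{-1}\rho I\preceq B_i\preceq\kappa\rho I$ for a fixed $\kappa\ge1$, and let $|s-s^*|<\sigma r/\sqrt\rho$. If $\|B_i-\nabla^2f_i\|\le\gamma$ on the segment from $z^*$ to $x_i^+$ for every $i$, then*

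$$
|s^+-s^*|\le\frac{\kappa\gamma}{\sigma}\,|s-s^*| .
$$

*Hence convergence is linear if $\kappa\gamma/\sigma\le q<1$ at every iteration. It is superlinear if, in addition, $\gamma\to0$, and quadratic if, in addition, $\gamma=O(|s-s^*|)$.*

*b) Let $B_i=\rho I$. Suppose that $\sum_iH_i\succ0$ and*

$$
\sum_ib_i^\top H_ib_i>0\quad\text{for all } b\ne0 \text{ with } \sum_ib_i=0. \tag{10}
$$

*Then, for every sufficiently large $\rho$, all runs starting close enough to $s^*$ converge to it R-linearly.*

*Proof.* See Appendix C. $\blacksquare$

Part b) allows individual objectives to have negative curvature at $z^*$. For $N=2$, condition (10) follows from $H_1+H_2\succ0$. The next section shows that it cannot be omitted for $N=3$.

## 4 Case Studies

Both examples use Reduced Consensus ALADIN with $n=1$.

### 4.1 A Strictly Convex Problem with a Cycle

Take $N=2$, $\rho=1$ and $f_1(x)=f_2(x)=|x|+x^2/2$. Then $z^*=0$, and the optimal multipliers are $(t,-t)$ with $|t|\le1$. From $z^0=1$ and $\lambda^0=0$, iteration (2) gives

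$$
x_i^k=0,\qquad\lambda^k=0,\qquad z^k=g_i^k=(-1)^k .
$$

This agrees with Theorem 1, but $z^k$ does not approach the solution set. Hence [1, Theorem 6], which asserts that it does and allows several optimal multipliers, fails as stated. Theorems 3 and 5 of [1] also fail if uniqueness of $\lambda^*$ is not assumed.

### 4.2 A Non-convex Problem That Diverges for All Large Penalties

Take $N=3$, $f_1(x)=f_2(x)=-x^2/2$ and $f_3(x)=3x^2/2$. The total objective is $x^2/2$, and $s^*=0$. For $\rho>1$, every local subproblem is strongly convex. From $z=0$ and $\lambda=(t,-t,0)$, iteration (2) gives

$$
x^+=-\frac{\lambda}{\rho-1},\qquad g=\frac{\lambda}{\rho-1},\qquad z^+=0,\qquad\lambda^+=-\frac{\rho+1}{\rho-1}\,\lambda .
$$

Thus $x^k$ and $\lambda^k$ are unbounded for every $t\neq0$ and every $\rho>1$. A large penalty alone does not give the local convergence asserted in [1, Theorem 8].

## 5 Related Work

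Earlier analyses fall into two families: direct Lyapunov arguments and operator splitting.

In the first family, Houska and Jiang [6] treat ALADIN for convex problems with affine coupling, and Du and Wang [1], [2] treat the consensus case. The later papers [3], [4] refer to [1] or [2] for the proof of global convergence with constant matrices. The algorithm, the Lyapunov function and the statement of Theorem 1 come from [1], [2]. Our function $D$ is their auxiliary function $G$ up to a shift. Their other auxiliary function, their formula for $x_i^+$ and their expansions are no longer needed.

In the second family, Lions and Mercier [7] analyze Peaceman–Rachford splitting through reflected resolvents, building on Minty's use of the sums and differences $x\pm g$ [8]. The consensus version of that method is FedSplit [11], [12], and Appendix A shows that it is equivalent to Reduced Consensus ALADIN. Under this change of variables, Lemma 1 is a case of a classical identity, written out in [10, Lemma 3.6]. We do not claim that identity as new. Treating primal and dual variables as orthogonal parts of one vector, as in (6), is familiar from Spingarn's work [9]. Appendix B uses the standard cluster point argument associated with Opial [14], and it is known that Peaceman–Rachford iterates need not converge [13, Section 6.4.2].

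To obtain Theorem 1 from splitting theory, one first identifies the iteration, its fixed points and its metric with those of a product of two reflections. One then computes the effect of each reflection and translates back. The class $\mathcal K$ bound must still be supplied; for instance, [10, Theorem 4.3] assumes a modulus of uniform monotonicity. Our proof omits the identification and the translation, and the choice of sign in (6) replaces the second reflection. The saving over this route is smaller than the saving over [1], [2].

**Table 1.** Three routes to the descent inequality.

| Route | Preparation | Main computation | Class $\mathcal K$ bound |
|---|---|---|---|
| Du and Wang [1], [2] | Two auxiliary functions and a formula for $x_i^+$ | Expansion of a product (six parts in [1]) | Asserted from strict convexity |
| Splitting [7], [10] | Reformulation through two reflected resolvents | One identity for each reflection | To be supplied |
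| This paper | Rearrangement of two update rules | One difference of squares | Constructed |

## 6 Conclusion & Outlook

The global convergence theorem of C-ALADIN follows from one difference of squares, one subgradient inequality and compactness of the unit sphere. The same three equations, (4)–(6), also give the limits of the iterates and the convergence rates.

Our analysis assumes that the local problems are solved exactly, and it does not show that BFGS updates satisfy the error bounds in Theorem 3 a). Lemma 1 uses only the last three lines of (2), so it may also be useful for studying inexact local solves.

## Appendix A: Comparison between C-ALADIN and Peaceman–Rachford Splitting

This appendix is not used in any proof. Give $(\mathbb R^n)^N$ the inner product $\sum_iv_i^\top B_iv_i'$, and let $P$ be the orthogonal projection onto the vectors with equal blocks. Put

$$
v_i=z-B_i^{-1}\lambda_i,\qquad w_i=x_i^+-B_i^{-1}g_i .
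$$

The first line of (2) says that $x^+=\operatorname{prox}_F(v)$ in this metric, and (4) gives $w=2x^+-v$. The third line of (2) says that $Pw=(z^+,\dots,z^+)$, and (5) gives $v^+=2Pw-w$. Therefore

$$
v^+=(2P-I)(2\operatorname{prox}_F-I)\,v,
$$

which is the Peaceman–Rachford iteration. For $B_i=\rho I$, it is FedSplit with step size $1/\rho$.

## Appendix B: Proof of Theorem 2

Write $T$ for the map $s\mapsto s^+$. For a state $(z^*+e,\mu)$, the optimality condition of the local problems gives

$$
x_i^+=z^*\ \text{ for all } i\quad\Longleftrightarrow\quad-\mu_i+B_ie\in\partial f_i(z^*)\ \text{ for all } i. \tag{11}
$$

When (11) holds, we have $g_i=B_ie-\mu_i$, and (2) gives $T(z^*+e,\mu)=(z^*-e,\mu)$. Applying this to $e$ and to $-e$ proves the converse statement of the theorem.

By Lemma 1 and monotonicity, $|Ts-T\bar s|\le|s-\bar s|$. So $T$ is continuous, and adding (4) and (5) shows that $x^+$ is also continuous in $s$.

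The run is bounded by (8). Let $p=(z^*+e,\mu)$ be a cluster point of $(s^{2k})$. Then $Tp$ is a cluster point of $(s^{2k+1})$. Since $x_i^k\to z^*$, the iterations from $p$ and from $Tp$ both have $x_i^+=z^*$ for all $i$. By the first paragraph, $Tp=(z^*-e,\mu)$, $T^2p=p$, and (9) holds. Averaging the two signs in (9) shows that $(z^*,\mu)$ is an optimal pair.

Finally, $|s^k-T^kp|$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. This gives the limits of $z^k$ and $\lambda^k$. The limit of $g_i^k$ follows from the second line of (2). $\blacksquare$

## Appendix C: Proof of Theorem 3

**a)** Put $u_i=x_i^+-z^*$ and $a_i=\rho(z-z^*)-(\lambda_i-\lambda_i^*)$. The $i$-th local objective is $\sigma$-strongly convex on $U$, and its gradient at $z^*$ is $-a_i$. Hence $\sigma\|u_i\|\le\|a_i\|$, and (6) gives

$$
\sum_i\|u_i\|^2\le\frac{\rho}{\sigma^2}|s-s^*|^2<r^2 . \tag{12}
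$$

So $x_i^+$ lies in the interior of $U$, and $g_i=\nabla f_i(x_i^+)$. By (5),

$$
B_i(z^+-z^*)+(\lambda_i^+-\lambda_i^*)=B_iu_i-\big(\nabla f_i(x_i^+)-\nabla f_i(z^*)\big)=:d_i .
$$

Integrating the Hessian along the segment gives $\|d_i\|\le\gamma\|u_i\|$. Now apply (6) with the matrices $B_i$, and compare them with $\rho I$:

$$
|s^+-s^*|^2\le\kappa\sum_i\|d_i\|_{B_i^{-1}}^2\le\frac{\kappa^2\gamma^2}{\rho}\sum_i\|u_i\|^2 .
$$

Together with (12), this proves the estimate, and the rates follow by induction.

**b)** Apply the implicit function theorem to $\nabla f_i(x)+\lambda_i+\rho(x-z)=0$. It shows that $T:s\mapsto s^+$ is continuously differentiable near its fixed point $s^*$. The derivative $A$ of $T$ at $s^*$ is iteration (2) for the quadratic objectives $\frac12x^\top H_ix$.

Run this linear iteration from a state $s=(z,\rho b)$ with $N\|z\|^2+\sum_i\|b_i\|^2=1$. All error terms below are uniform in $(z,b)$ as $\rho\to\infty$. The first iteration gives

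$$
x_i^+=(I+H_i/\rho)^{-1}(z-b_i)=z-b_i+O(1/\rho),\qquad g_i=H_ix_i^+=O(1).
$$

Hence $z^+=z+O(1/\rho)$ and $\lambda_i^+/\rho=-b_i+O(1/\rho)$. The local variables of the second iteration are therefore $z+b_i+O(1/\rho)$.

The proof of Lemma 1 does not use convexity. Applying it to both iterations with $\bar s=0$ gives

$$
\begin{aligned}
|s|^2-|A^2s|^2&=4\sum_i\Big((z-b_i)^\top H_i(z-b_i)+(z+b_i)^\top H_i(z+b_i)\Big)+O(1/\rho)\\
&=8\,z^\top\Big(\sum_iH_i\Big)z+8\sum_ib_i^\top H_ib_i+O(1/\rho).
\end{aligned}
$$

By the hypotheses and compactness, the sum of the two quadratic terms is bounded below by a positive constant independent of $\rho$. So $A^2$ has operator norm less than $1$ for every sufficiently large $\rho$. For such $\rho$, there is $q<1$ with $|T^2s-s^*|\le q|s-s^*|$ for all states near $s^*$. Since $T$ is Lipschitz there, both the even and the odd iterates converge to $s^*$ at a geometric rate. $\blacksquare$
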